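# The information lost in binning a sample and in other recording channels.

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ is drawn from a density on the $d$-dimensional unit cube that has Hölder smoothness $\alpha$ and is bounded away from zero. Only the counts in $m^d$ equal bins are kept. For every $\alpha$ and $d$ we find the necessary and sufficient number of bins for the counts to be asymptotically equivalent to the sample. We also find the exact order of the Le Cam distance, assuming $m\le n^\gamma$ with $\gamma<1/2$ when $\alpha>3/2$. For $\alpha>3/2$ and large $d$, the number of bins is decided by isolated observations next to the boundary. For periodic densities, we bound below the loss caused by any channel applied independently to each observation, in terms of a truncated mean squared reconstruction error. When $\alpha\ge2$, this bound gives the exact order for every homogeneous channel, including arbitrary additive noise.

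Keywords: Asymptotic equivalence of experiments, density estimation, binning, edge effects, information density

## 1 Introduction

This paper determines how much information is lost when a sample from a smooth density is replaced by its counts in equal bins. The loss is measured by Le Cam's deficiency, so a small loss means that every procedure for the original observations can be imitated from the counts. Binning is one of many ways to record observations imperfectly, and part of the answer comes from a result about arbitrary recording channels.

Nussbaum (1996) proved that density estimation is asymptotically equivalent to a Gaussian white noise experiment. The later constructions of Carter (2002) and Brown et al. (2004) pass through bin counts, and Carter (2006) studied this step separately. He considered densities on $[0,1]$ that are bounded away from zero and have smoothness $1<\alpha\le2$. By spreading each binned observation with a triangular kernel, he bounded the deficiency of $m$ bins by a multiple of

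$$\sqrt n\,\big(m^{-\alpha}+m^{-3/2}\big). \tag{1}$$

The second term comes from the two ends of the interval. Mariucci (2015) extended the bound, with a corresponding edge term, to weighted densities and unequal bins.

Carter identified two limitations of his kernels. Their edge effects become an obstacle in higher dimensions. They also cannot use more than two derivatives, because kernels of higher order take negative values; this is the saturation of positive operators (Korovkin, 1960). Neither observation rules out a better randomization that uses the whole sample at once.

We show that both limitations reflect real losses of information. The deficiency saturates at order $m^{-2}$ however smooth the densities are. The edge term in (1) can be reduced by the factor $n^{-(\alpha-1)/d}$ over the relevant range of $m$, but no further. This makes it harmless in low dimensions and, for $\alpha>3/2$, decisive in high dimensions.

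For particular estimation problems the cost of discretizing is well studied. See Hall and Wand (1996) for kernel estimators and Acharya et al. (2021) for minimax rates with few bits per observation. Lower bounds on deficiencies are less common. Brown and Zhang (1998) proved nonequivalence at smoothness $1/2$ by asking the statistician to name certain cells, and our edge bound uses a decision problem of that kind. Ray and Schmidt-Hieber (2018) obtained matching bounds between density estimation and white noise in one dimension. The value of additional observations, which is closely related to the erasure channel below, was studied by Low and Zhou (2007) and Axelrod et al. (2022). Our general lower bound draws on the information spectrum of Verdú and Han (1994) and the generalized informations of Ziv and Zakai (1973). None of our proofs uses a Gaussian approximation.

### 1.1 Le Cam's deficiency distance

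Let $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and let $P_f$ be the distribution with density $f$. A *channel* $W$ is a Markov kernel from the sample space to a standard Borel space. The observations $X_1,\dots,X_n$ are passed independently through $W$, giving outputs $Y_1,\dots,Y_n$. The deficiency of the outputs (Le Cam, 1986) is

$$\delta_n(W)=\inf_K\sup_f\big\|(P_fW)^nK-P_f^n\big\|,$$

where $K$ ranges over Markov kernels. The deficiency in the other direction is zero. Thus $\delta_n(W)$ is the Le Cam distance, and asymptotic equivalence means that it tends to zero.

For any prior and any gain function with values in $[0,1]$, the best expected gains in the two experiments differ by at most $\delta_n(W)$. This is the source of our lower bounds.

For upper bounds, the subadditivity of the squared Hellinger distance gives

$$\Big\|\prod Q_i-\prod P_i\Big\|^2\le\sum\chi^2(Q_i,P_i),\qquad \|P_q^n-P_f^n\|\le (n/\epsilon)^{1/2}\|q-f\|_2\quad\text{if } f\ge\epsilon. \tag{2}$$

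We also use the sample splitting of Nussbaum (1996).

**Lemma 1** *Suppose that for each $g$ there are randomizations that turn $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$ outputs into as many observations from $f$, with total-variation error at most $\Delta(f,g)$. If $\hat g$ is computed from $\lfloor n/2\rfloor$ outputs, then $\delta_n(W)\le2\sup_f \mathbb E_f\Delta(f,\hat g)$.*

*Proof.* Compute $\hat g$ from the second half of the outputs and use it to reconstruct the first half. Up to an error $\mathbb E_f\Delta(f,\hat g)$, we now hold a genuine first half that is independent of the second half of the outputs. Pass it through $W$, compute a new $\hat g$, and reconstruct the second half. ∎

### 1.2 Main Results

Let $\alpha>0$ and let $\ell$ be the largest integer less than $\alpha$. Fix $M>1>\epsilon>0$. The parameter set $\mathcal F=\mathcal F(\alpha,M,\epsilon)$ consists of the densities $f\ge\epsilon$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $M$, and whose derivatives of order $\ell$ are Hölder continuous with exponent $\alpha-\ell$ and constant $M$. Put

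$$k=n^{1/(2\alpha+d)},\qquad \beta=\min(\alpha,2),$$

so that $\sqrt n\,k^{-\alpha}=k^{d/2}$. The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $\alpha,d,M,\epsilon$ and on $\gamma$ below.

Let $\delta_{n,m}$ be the deficiency of the counts in the $m^d$ equal bins of $[0,1]^d$. The counts are sufficient for the bin labels, so this is $\delta_n(W)$ for the channel that reports the label.

**Theorem 1** *For the class $\mathcal F$ on $[0,1]^d$, define*

$$A=k^{d/2}(k/m)^{\beta},\qquad B=n^{1/2-(\alpha-1)/d}\,m^{-3/2}.$$

*(a) If $\alpha\le3/2$, then $\delta_{n,m}\asymp\min(1,A)$ for all $n$ and $m$.*

*(b) If $\alpha>3/2$ and $0<\gamma<1/2$, then $\delta_{n,m}\asymp\min(1,A+B)$ for all $m\le n^\gamma$.*

*(c) Let $e^*=1/(2\alpha)$ if $\alpha\le3/2$, and otherwise let*

$$e^*=\max\left\{\frac{2\beta+d}{2\beta(2\alpha+d)},\ \frac13-\frac{2(\alpha-1)}{3d}\right\}.$$

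*For any sequence $m=m_n$, we have $\delta_{n,m}\to0$ if and only if $m/n^{e^*}\to\infty$. If $m/n^{e^*}\to0$, then $\delta_{n,m}\to1$.*

For $\alpha\le2$ the term $A$ equals $\sqrt n\,m^{-\alpha}$. In one dimension the critical number of bins is $n^{1/(2\alpha)}$ for $\alpha\le2$ and $n^{5/(8\alpha+4)}$ for $\alpha\ge2$, whereas (1) always needs more than $n^{1/3}$.

The term $B$ is the edge effect, and it is absent for periodic densities. For $\alpha=2$ it raises $e^*$ exactly when $d\ge9$. For every fixed $\alpha>3/2$ we have $e^*\to1/3$ as $d\to\infty$, so the exponent suggested by (1) is the best one valid in all dimensions. Theorem 1 is proved in section 3.

The lower bound $A$ is a case of a general result, which we prove first. Let the sample space be the torus $\mathbb R^d/\mathbb Z^d$, with its usual distance. Given a channel $W$, let $X$ be uniform, let $Y$ be its output, and let $\nu_y$ be the conditional distribution of $X$ given $Y=y$. Let $X'$ be a fresh draw from $\nu_Y$. Define

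$$\Lambda(J)=\mathbb E\min\big(1,J^2|X-X'|^2\big),\qquad r_n(J)=\sqrt n\,J^{-\alpha}\Lambda(J).$$

Call the channel *homogeneous* if $X'-X$ is independent of $X$.

**Theorem 2** *For the class $\mathcal F$ on the torus, the following hold with constants that do not depend on $n$ or $W$.*

*(a) Every channel satisfies $\delta_n(W)\ge c\min\{1,\sup_{J\ge k}r_n(J)\}$. If the supremum tends to infinity along a sequence of channels $W_n$, then $\delta_n(W_n)\to1$.*

*(b) Every homogeneous channel satisfies $\delta_n(W)^2\le C\sum_{j\ge0}r_n(2^jk)^2$. If also $\alpha\ge2$, then*

$$\delta_n(W)\asymp\min\big\{1,\ k^{d/2}\,\mathbb E\min(1,k^2|X-X'|^2)\big\}. \tag{3}$$

Additive noise with any distribution is homogeneous. So is erasure with probability $p$, for which $\Lambda(J)\asymp p$ when $J\ge1$. For isotropic stable noise of index $s<2$ and scale $h\le1/k$, formula (3) gives $\min\{1,k^{d/2}(kh)^s\}$.

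Any channel becomes homogeneous, with the same $\Lambda$, if each observation is first given an independent uniform shift that is reported with the output. For $\alpha\ge2$, such dithering therefore never increases the loss by more than a constant factor. Theorem 2 is proved in section 2.

Remark: Homogeneity cannot be dropped from (3). A channel that merges one cube of side $1/k$ into a single symbol, and is exact elsewhere, has $r_n(k)\le k^{-d/2}$. Its deficiency is at least $c$, because it hides a mean-zero bump of height $ck^{-\alpha}$ on that cube.

## 2 Channels in density estimation

The lower bound reveals the true observations one at a time. Each revelation improves the best gain in a single bounded decision problem, and the improvements add up.

### 2.1 The lower bound

Rounding $J$ up changes $r_n(J)$ by a bounded factor, so let $J\ge k$ be an integer. Fix a smooth $\varphi\not\equiv0$ supported in $[1/4,3/4]^d$, with $|\varphi|\le1$ and $\int\varphi=0$. Cut the torus into $D=J^d$ equal cubes, and let $\varphi_j$ be the rescaled copy of $\varphi$ on the $j$th cube. Put

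$$v(x,x')=\max_j|\varphi_j(x)-\varphi_j(x')|.$$

At most two of these differences are nonzero. Averaged over all shifts of the grid, the sum of their squares is $\int_{\mathbb R^d}(\varphi(t+Jz)-\varphi(t))^2dt$, where $z$ is the shortest representative of $x-x'$. This is at least $c\min(1,J^2|z|^2)$, because $\varphi$ has compact support and none of its directional derivatives vanishes identically. We may therefore fix a shift for which

$$\mathbb E\,v(X,X')^2\ge c\Lambda(J). \tag{4}$$

Give $\theta$ the uniform prior $\pi$ on $[-1,1]^D$, and set

$$f_\theta=1+a\sum_j\theta_j\varphi_j,\qquad a=c_0J^{-\alpha},\qquad\sigma=a\sqrt n.$$

For a small $c_0\le1/8$, every $f_\theta$ is in $\mathcal F$. Also $\sigma^2\le D$, because $J\ge k$.

Suppose that a randomization $\tilde{\mathbf X}$ of the outputs imitates $\mathbf X=(X_1,\dots,X_n)$ with error at most $\delta\le1-2\omega$, where $\omega>0$. We will show that

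$$\sigma\Lambda(J)\le C_\omega\delta. \tag{5}$$

Since $\sigma\Lambda(J)=c_0r_n(J)$, this gives both assertions of Theorem 2(a).

For $0\le t\le n$, let $L_t$ be the posterior density with respect to $\pi$ given $X_1,\dots,X_t$ and all the outputs. Let $i_t=\log L_t(\theta)$, evaluated at the true parameter. Note that $L_n=L(\cdot\mid\mathbf X)$ depends only on $\mathbf X$. The mean of $i_t$ is a mutual information, so $\mathbb Ei_t\le \mathbb Ei_n\le\sigma^2$. In section 4.1 it is shown that

$$\operatorname{Var}(i_n)\le C\sigma^2. \tag{6}$$

*Step 1: a common window.* We claim that there are $s$ and $R$, with $6\sigma\le R\le C_\omega\sigma$, such that

$$\mathbb P(|i_t-s|\le R)\ge\omega\qquad\text{for every }t. \tag{7}$$

If $\sigma\le1$, Pinsker's inequality gives $\mathbb E(i_t)_-\le\mathbb E(e^{-i_t}-1)_+\le\sigma$. Thus $\mathbb E|i_t|\le3\sigma$, and we take $s=0$ and $R=6\sigma$.

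If $\sigma>1$, take $s=\mathbb Ei_n$. By (6), we can choose $R$ so that

$$\mathbb P(|i_n-s|>R/2)+e^{-R/2}\le\omega/2.$$

The set $S(\mathbf x)=\{\theta:\log L(\theta\mid\mathbf x)\ge s-R/2\}$ has prior probability at most $e^{R/2-s}$. Since $\tilde{\mathbf X}$ is a randomization of the outputs,

$$\mathbb P\big(\theta\in S(\tilde{\mathbf X}),\ i_t<s-R\big)\le e^{s-R}e^{R/2-s}=e^{-R/2}.$$

On the other hand, $\mathbb P(\theta\in S(\tilde{\mathbf X}))\ge\mathbb P(i_n\ge s-R/2)-\delta$. Hence $\mathbb P(i_t\ge s-R)\ge3\omega/2$. Finally, $\mathbb Ee^{i_t-i_n}=1$, so

$$\mathbb P(i_t>s+R)\le\mathbb P(i_n>s+R/2)+e^{-R/2}\le\omega/2.$$

This proves (7).

*Step 2: a bounded gain.* Let $\psi$ be the convex function with $\psi(0)=0$ whose derivative is $(\log u-s+3R)/(6R)$, truncated to $[0,1]$. Put $\Psi(L)=\int\psi(L)\,d\pi$. Writing $L=L(\cdot\mid\mathbf x)$, define

$$U(\theta,\mathbf x)=\psi'(L(\theta))-\int\big[L\psi'(L)-\psi(L)\big]d\pi.$$

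This takes values in $[-1,1]$. By convexity, $\int U(\cdot,\mathbf x)L'\,d\pi\le\Psi(L')$ for every probability density $L'$, with equality at $L'=L$. Therefore

$$\mathbb E\Psi(L_n)-\mathbb E\Psi(L_0)\le\mathbb EU(\theta,\mathbf X)-\mathbb EU(\theta,\tilde{\mathbf X})\le2\delta. \tag{8}$$

*Step 3: one observation.* Fix $t\ge1$. Let $L^\circ$ be the posterior density given $X_1,\dots,X_{t-1}$ and $Y_{t+1},\dots,Y_n$. Then

$$L_{t-1}(\theta)\propto L^\circ(\theta)\int f_\theta\,d\nu_{Y_t},\qquad L_t(\theta)\propto L^\circ(\theta)f_\theta(X_t).$$

Both $\log L_{t-1}$ and $\log L_t$ are within $3a\le R$ of $\log L^\circ$. By (7), the set $G=\{|\log L^\circ-s|\le2R\}$ contains the true $\theta$ with probability at least $\omega$. On $G$, both posterior densities lie in the range where $\psi''(u)=1/(6Ru)$. With $z=z(\theta;X_t,Y_t)=\log(L_t/L_{t-1})$, we have $|z|\le6a$, and on $G$

$$\psi(L_t)-\psi(L_{t-1})-\psi'(L_{t-1})(L_t-L_{t-1})=\frac{L_{t-1}}{6R}(ze^z-e^z+1)\ge\frac cR L^\circ z^2.$$

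Off $G$ the left side is nonnegative. Its linear term has mean zero, because $L_t$ is a martingale.

Given the data that define $L^\circ$, the pair $(X_t,Y_t)$ has density at least $1-a$ with respect to the law of $(X,Y)$. Taking $(X,Y,X')$ independent of everything else, we obtain

$$\mathbb E\Psi(L_t)-\mathbb E\Psi(L_{t-1})\ge\frac cR\,\mathbb E\big[\mathbf 1\{\theta\in G\}\,z(\theta;X,Y)^2\big].$$

Let $\theta'$ be a fresh draw from $L^\circ$. The alternating sum of $z$ over $\{\theta,\theta'\}\times\{X,X'\}$ is

$$\Gamma=\log\frac{f_\theta(X)f_{\theta'}(X')}{f_\theta(X')f_{\theta'}(X)}.$$

Both pairs are exchangeable, so

$$\mathbb E\Psi(L_t)-\mathbb E\Psi(L_{t-1})\ge\frac cR\,\mathbb E\big[\mathbf 1\{\theta,\theta'\in G\}\,\Gamma^2\big]. \tag{9}$$

By Jensen's inequality, $\mathbb P(\theta,\theta'\in G)\ge\omega^2$.

*Step 4: $\Gamma$ is seldom small.* Fix $X=x$ and $X'=x'$ with $v=v(x,x')>0$, and let $j$ attain the maximum. Because $|f_\theta(x)-f_\theta(x')|\le2av$,

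$$\left|\frac{\partial\Gamma}{\partial\theta_j}\right|\ge a\left(\frac v{1+a}-\frac{2av}{(1-a)^2}\right)\ge\frac{av}2.$$

The event $|\Gamma|\le uav$ therefore confines $\theta_j$ to an interval of length $4u$. This interval is determined by $\theta'$ and the other coordinates of $\theta$.

Consider the joint law in which the data are generated with $\theta_j$ replaced by zero, while $\theta'$ is drawn from the data by the same rule as before. Under this law the event has probability at most $2u$. The likelihood ratio of the true law has second moment at most $(1+a^2/D)^n\le e$. By the Cauchy–Schwarz inequality, the true probability is at most $\sqrt{2eu}$.

Choose $u$ so that this equals $\omega^2/2$. By (4), the right side of (9) is then at least $c_\omega a^2\Lambda(J)/R$. Summing over $t$ and using (8) gives $2\delta\ge c_\omega\sigma^2\Lambda(J)/R$, which is (5).

### 2.2 Homogeneous channels

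Drawing from $\nu_{Y_i}$ turns an output into an observation with density $Tf$, where $T$ is convolution with the symmetric law of $X'-X$. The Fourier multiplier of $T$ at $l\in\mathbb Z^d$ is $1-\lambda_l$, where

$$0\le\lambda_l=\mathbb E\big[1-\cos 2\pi l\cdot(X'-X)\big]\le C\Lambda(|l|).$$

The function $\Lambda$ is nondecreasing, and $\Lambda(tJ)\le t^2\Lambda(J)$ for $t\ge1$. We may assume that $r_n(k)=k^{d/2}\Lambda(k)$ is below a small constant, since otherwise the upper bounds are trivial.

Let $\mathcal G$ be the convex set of densities $g$ that are trigonometric polynomials with frequencies $|l|\le C_1k$ and satisfy $\epsilon/2\le g\le2M$. For large $C_1$, Jackson's theorem puts every $f\in\mathcal F$ within $Ck^{-\alpha}$ of $\mathcal G$ in the uniform norm.

At these frequencies $\lambda_l\le1/2$. The Fourier coefficients $f_l$ therefore have unbiased estimators with variance at most $C/n$. Projecting the estimated series onto $\mathcal G$ in $L^2$ gives an estimator with

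$$\mathbb E\|f-\hat g\|_2^2\le C(k^d/n+k^{-2\alpha})\le Ck^{-2\alpha}.$$

For $n=1$, take $\hat g=1$.

By Bernstein's inequality, the second derivatives of $g\in\mathcal G$ are at most $Ck^2$. Symmetry then gives $|Tg-g|\le C\Lambda(k)$. Thus $g-(1-\tau)Tg\ge0$ for some $\tau=C\Lambda(k)<1$, and this function has integral $\tau$.

The randomization keeps the draw from $\nu_{Y_i}$ with probability $1-\tau$. Otherwise it samples from $[g-(1-\tau)Tg]/\tau$. The resulting density is $q=g+(1-\tau)T(f-g)$, and

$$\|q-f\|_2^2\le C\Lambda(k)^2\|f-g\|_2^2+C\sum_{|l|>k}\Lambda(|l|)^2|f_l|^2.$$

Since $\sum_{|l|>J}|f_l|^2\le CJ^{-2\alpha}$, Lemma 1 and (2) give the first bound of Theorem 2(b).

If $\alpha\ge2$, then $\sum_{|l|>k}|l|^4|f_l|^2\le Ck^{4-2\alpha}$. For $\alpha=2$ this holds because $\nabla f$ is Lipschitz. Together with $\Lambda(|l|)\le(|l|/k)^2\Lambda(k)$, it gives $\delta_n(W)\le Cr_n(k)$. This completes the proof of Theorem 2.

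## 3 Binning on the cube

Write $h=1/m$. The periodic densities form a subclass of $\mathcal F$, so Theorem 2(a) applies. Here $X$ and $X'$ are independent and uniform on a common bin, and $\Lambda(J)\asymp\min(1,J^2h^2)$.

If $m\ge k$, take $J=k$ when $\alpha\ge2$ and $J=m$ when $\alpha<2$. This gives $r_n(J)\asymp A$. If $m<k$, then $r_n(k)\asymp k^{d/2}$. Hence

$$\delta_{n,m}\ge c\min(1,A),\qquad\text{and}\qquad\delta_{n,m}\to1\ \text{ if }A\to\infty. \tag{10}$$

### 3.1 The loss at the edge

A smooth function can be negative, of order $h$, next to the boundary while all its bin averages are nonnegative. An exact observation can then give evidence against this function that no binned observation can give. For $\alpha>3/2$ and $m\le n$, we use this to prove

$$\delta_{n,m}\ge c\min(1,B),\qquad\text{and}\qquad\delta_{n,m}\to1\ \text{ if }B\to\infty. \tag{11}$$

Let $\rho_0=1/\lceil n^{1/d}\rceil$. If $h>\rho_0/8$, then either $m<k$ or $B\le C\sqrt n\,h^\alpha\le CA$, and (10) suffices. It also suffices for bounded $n$. So assume that $h\le\rho_0/8$ and that $n$ is large.

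Let $Q_j$ be the cubes of side $\rho_0$ along the face $x_1=0$. Take a smooth function $\chi(z)=\chi_1(z_1)\chi_2(z_2,\dots,z_d)$ whose factors have values in $[0,1]$. Let $\chi_1$ equal one on $[0,1/2]$ and vanish beyond $3/4$. Let $\chi_2$ equal one on $[1/4,3/4]^{d-1}$ and vanish outside $[1/8,7/8]^{d-1}$. With $\chi^{(j)}$ the rescaled copy of $\chi$ on $Q_j$, set

$$w_j(x)=c_0\rho_0^{\alpha-1}(x_1-h/2)\,\chi^{(j)}(x).$$

Each bin meets the support of at most one $w_j$. The average of $w_j$ is zero on the bins that touch the face $x_1=0$, and $w_j\ge0$ on all other bins.

For $\theta_j\in\{0,1\}$, let $f_\theta=(1+\sum\theta_jw_j)/Z_\theta$, where $Z_\theta$ is the normalizing constant. These densities are in $\mathcal F$ if $c_0$ is small. Choose the prior proportional to $Z_\theta^n$. It cancels the normalization, so the $\theta_j$ are independent under the posterior, with

$$\mathbb P(\theta_j=0\mid\mathbf X)=\Big[1+\prod_i\big(1+w_j(X_i)\big)\Big]^{-1}.$$

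Given only the counts, the same statements hold with $w_j$ replaced by its bin averages. Each of those posterior probabilities is therefore at most $1/2$.

Call $Q_j$ *good* if it contains exactly one observation, and that observation has $x_1\le h/4$ and $\chi^{(j)}=1$. For a good cube,

$$\mathbb P(\theta_j=0\mid\mathbf X)\ge\tfrac12+\zeta,\qquad\zeta=c_0\rho_0^{\alpha-1}h/16.$$

Under any $f_\theta$, the cube $Q_j$ is good with probability $np_j(1-P_j)^{n-1}$. Here $P_j\le2/n$ is the mass of $Q_j$, and $p_j\asymp h\rho_0^{d-1}$ is the mass of the required region. Two different cubes are both good with probability

$$n(n-1)p_jp_l(1-P_j-P_l)^{n-2},$$

which is at most $1+C/n$ times the product of their probabilities. The number $G$ of good cubes thus satisfies $\mathbb E_\theta G\ge c_1nh$ and $\operatorname{Var}_\theta G\le C\,\mathbb E_\theta G$.

Put $N_0=\lceil c_1nh/2\rceil$. Since $nh\ge1$, the Paley–Zygmund inequality gives $\mathbb P(G\ge N_0)\ge c$. By Chebyshev's inequality, this probability tends to one if $nh\to\infty$.

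Now ask the statistician to name at most $N_0$ cubes. Each named cube with $\theta_j=0$ scores a point, and each unused choice scores a point on the toss of a fair coin. The gain is the probability of at least $t$ points.

From the counts, the expected gain is at most $\mathbb P(\mathrm{Bin}(N_0,\frac12)\ge t)$. From the sample, one can name $N_0$ good cubes when there are that many, and name none otherwise. Choosing the best $t$ gives

$$\delta_{n,m}\ge\mathbb P(G\ge N_0)\,\big\|\mathrm{Bin}(N_0,\tfrac12+\zeta)-\mathrm{Bin}(N_0,\tfrac12)\big\|.$$

The last distance is at least $c\min(1,\zeta\sqrt{N_0})$, and it tends to one if $\zeta\sqrt{N_0}\to\infty$. Since $\zeta\sqrt{N_0}\asymp B$, this proves (11).

### 3.2 The construction

The randomization has two stages. The first adapts Carter's triangular kernel to a density $g\in\mathcal F$, which we extend by zero outside the cube.

Given a bin, draw $Z$ from $g$ restricted to that bin. Then make one Metropolis step: draw $U$ uniformly from $[-h/2,h/2]^d$ and move to $Z+U$ with probability $\min\{1,g(Z+U)/g(Z)\}$. Both operations are reversible with respect to $g$. The result therefore has density

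$$q(x)=g(x)\,\mathbb E\,(f/g)(x+\xi_x), \tag{12}$$

where $x+\xi_x$ is obtained from $x$ by the same two operations in the opposite order. In particular, $|\xi_x|\le Ch$.

Let $\mathcal E$ be the set of points within $h/2$ of the boundary. If $g=1$ and $x\notin\mathcal E$, then $\mathbb E\xi_x=0$, because the midpoint of the bin containing $x+U$ has mean $x$. With $g=1$, a Taylor expansion therefore gives $\|q-f\|_2\le Ch^{\min(\alpha,3/2)}$. By (2),

$$\delta_{n,m}\le C\sqrt n\,m^{-\min(\alpha,3/2)}. \tag{13}$$

This is Carter's bound in $d$ dimensions. With (10), it proves Theorem 1(a).

From now on, $\alpha>3/2$ and $m\le n^\gamma$. We may assume that $A$ is below a small constant. Since $A\ge1/n$ and $k\ge1$, this makes both $n$ and $m/k$ large. The following lemma is proved in section 4.2.

**Lemma 2** *Let $p\ge2$, $n\ge2$ and $m\ge(\ell+1)\lceil k\rceil$. There is a partition of the cube into boxes $H$ with sides of order $1/k$, and an estimator $\hat g\in\mathcal F$ based on $\lfloor n/2\rfloor$ binned observations, such that*

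$$\sup_{f\in\mathcal F}\ \mathbb E\sum_H|H|\sup_H|\nabla^j(f-\hat g)|^p\le C_p\,k^{(j-\alpha)p},\qquad0\le j\le\ell.$$

Take $g=\hat g$, and write

$$w=\log(f/g),\qquad S=\sup|\nabla w|,\qquad b(x)=\mathbf 1\{x\in\mathcal E\}\,\mathbb E\xi_x.$$

The vector field $b$ depends on $g$ but not on $f$. The Hölder norms of order $\alpha$ of $f/g$ and $w$ are bounded by a constant. The derivatives of $f/g-1=(f-g)/g$ are bounded by a multiple of those of $f-g$ of the same and lower orders. Since there are at most $Cn$ boxes, Lemma 2 gives

$$(\mathbb ES^p)^{1/p}\le C_p\,n^{1/p}k^{1-\alpha}. \tag{14}$$

Because $g$ is Lipschitz and bounded below, the law of $\xi_x$ is within $Ch$ in total variation of its law for $g=1$. Hence $|\mathbb E\xi_x|\le Ch^2$ off $\mathcal E$.

Now expand (12), using $g\nabla(f/g)=f\nabla w$. If $\alpha\le2$, the difference between $q$ and $f(1+b\cdot\nabla w)$ is at most $Ch^\alpha$. If $\alpha>2$, it is at most $Ch^2$ times the largest first or second derivative of $f/g$ within distance $Ch$. In both cases, by Lemma 2, its expected $L^2$ norm is at most $Ch^\beta k^{\beta-\alpha}=CA/\sqrt n$.

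Let $q_1$ be the density proportional to $f(1+b\cdot\nabla w)$. It is bounded below because $h$ is small. Since $q$ integrates to one, normalizing changes the error by at most a constant factor, and

$$\sqrt n\,\mathbb E\|q-q_1\|_2\le CA. \tag{15}$$

For periodic densities the Metropolis step can wrap around the torus. Then $b=0$ and $q_1=f$, so $\delta_{n,m}\le CA$.

On the cube, the second stage must remove the factor $1+b\cdot\nabla w$, in which $\nabla w$ is unknown. It does so by moving an observation near the boundary jointly with a few of its neighbours. The next lemma describes this on a rescaled cell and is proved in section 4.3.

**Lemma 3** *Let $\alpha>1$. Let $g$ be a density on $[0,1]^d$ with $1/2\le g\le2$. Let $b$ be a vector field with $|b|\le C\eta$ that vanishes outside a set $\mathcal E$ of volume at most $C\eta$. Suppose that $N\ge2$ and $\eta\le N^{-C_0}$, where $C_0$ is a sufficiently large constant.*

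*Then there is a Markov kernel $K$ on $N$-tuples of points with the following property. Let $w$ be any function with $|\nabla w|\le s\le1$ whose Taylor polynomial of degree $\ell$ at each $x$ has error at most $a|y-x|^\alpha$ at each $y$. Let $p_0$ and $p_1$ be the densities proportional to $ge^w$ and $ge^w(1+b\cdot\nabla w)$. Then*

$$\chi^2\big(P_{p_1}^NK,\,P_{p_0}^N\big)\le C\eta^3a^2N^{1-2(\alpha-1)/d}+N^C\eta^3s^2\big(\eta+s^2+e^{-cN}\big).$$

### 3.3 A total-variation distance bound

The neighbours will be taken at a distance of about

$$\rho=\max\big(n^{-1/d},\,n^\kappa k^{-2}\big).$$

We fix $\kappa>0$ so small that $\rho\le n^{-\kappa}$ and

$$\sqrt n\,h^{3/2}\rho^{\alpha-1}\le A+B. \tag{16}$$

To see that this is possible, suppose first that $d>2\alpha$. Then $\rho=n^{-1/d}$ for small $\kappa$, and the left side of (16) is $B$.

If $d\le2\alpha$, then $\rho=n^\kappa k^{-2}$ and $k^{2\alpha}\ge\sqrt n$. Also $\alpha+\beta-2\ge2\alpha(\beta-3/2)$. The left side of (16), divided by $A$, is then

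$$m^{\beta-3/2}\,n^{\kappa(\alpha-1)}\,k^{-(\alpha+\beta-2)}\le n^{(\gamma-1/2)(\beta-3/2)+\kappa(\alpha-1)},$$

which is at most one for small $\kappa$.

Take $p\ge4/\kappa$ in Lemma 2. Note that $\sqrt n\,h^2k^{2-\alpha}\le A$, because $hk\le1$.

If $h\ge\rho n^{-\kappa/2}$, the second stage is not needed. In this case $h^{-1/2}\le n^{-\kappa/4}k$, and (14) gives

$$\sqrt n\,\mathbb E\|q_1-f\|_2\le C\sqrt n\,h^{3/2}\,\mathbb ES\le CA.$$

Suppose then that $h<\rho n^{-\kappa/2}$, and consider half a sample from $q_1$. Let $N=\lceil\log^2n\rceil$. Cut the cube into equal cells of side $\rho_1\asymp N^{1/d}\rho$, large enough that every expected cell count is at least $2N$. Except with probability $ne^{-cN}$, every cell contains at least $N$ points. In each cell that touches the boundary, divide the points by their indices into groups of size between $N$ and $2N$.

Rescale the cell to the unit cube and apply Lemma 3 to each group, with $g$ conditioned on the cell. The parameters are

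$$\eta=h/\rho_1,\qquad a=C\rho_1^\alpha,\qquad s=\rho_1S.$$

The hypotheses hold for large $n$, and the expected number of groups is at most $Cn\rho_1/N$.

Let $\tilde f$ be the density that gives each cell the same mass as $q_1$ and is proportional to $f$ within each cell. Then $\tilde f/f-1$ is $O(h^2S/\rho_1)$ on the boundary cells and $O(h^2S)$ elsewhere. Hence

$$\|\tilde f-f\|_2^2\le Ch^4S^2/\rho_1.$$

The cell labels have the same law under $q_1$ and $\tilde f$, and the two densities agree on the interior cells. Given the labels, the groups are independent. By (2) and Lemma 3, the second stage therefore produces half a sample from $f$ with squared total-variation error at most

$$Cnh^3\rho^{2\alpha-2}+N^Cnh^3S^2\big(h/\rho_1+\rho_1^2S^2+e^{-cN}\big)+Cn^2e^{-cN}. \tag{17}$$

The first term is bounded by (16). From (14), $\rho\ge n^\kappa k^{-2}$ and $\rho\le n^{-\kappa}$, we get

$$nh^4\,\mathbb ES^2/\rho_1\le Cn^{2/p-\kappa}A^2,\qquad nh^3\rho_1^2\,\mathbb ES^4\le N^Cn^{4/p-2\kappa}\,nh^3\rho^{2\alpha-2}.$$

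The negative powers of $n$ absorb the powers of $N$. The terms containing $e^{-cN}$ are smaller than any power of $n$, while $A\ge1/n$. Thus (17) has expectation at most $C(A+B)^2$.

Together with (15) and Lemma 1, this gives $\delta_{n,m}\le C(A+B)$. With (10) and (11), Theorem 1(b) follows.

For part (c) with $\alpha>3/2$, the two exponents in $e^*$ are those at which $A=1$ and $B=1$. Both are less than $1/3$. Sufficiency follows from part (b) when $m\le n^{2/5}$ and from (13) when $m>n^{2/5}$. Necessity and the convergence to one follow from (10) and (11). For $\alpha\le3/2$, use part (a) and (10). This proves Theorem 1.

## 4 Bounding the remaining errors

### 4.1 The information density.

We prove (6). The posterior given $\mathbf X$ is a product over the $D$ cubes, so $i_n=\sum_j i^{(j)}$. The cube counts $N_j$ are multinomial with equal probabilities, whatever the value of $\theta$. Given the counts, the $i^{(j)}$ are independent.

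The conditional mean of $i^{(j)}$ is the mutual information between $\theta_j$ and $N_j$ observations, which is a nondecreasing function of $N_j$. Nondecreasing functions of two different multinomial counts have nonpositive covariance. Hence $\operatorname{Var}(i_n)\le\sum_j\mathbb E(i^{(j)})^2$.

Furthermore,

$$|i^{(j)}|\le2\sup_{|u|\le1}\Big|\sum_i\log\big(1+au\varphi_j(X_i)\big)\Big|\le2a\Big|\sum_i\varphi_j(X_i)\Big|+2a^2N_j.$$

The second moment of the last sum is at most $n/D+(na/D)^2$, and $\mathbb EN_j^2\le n/D+(n/D)^2$. Therefore

$$\mathbb E(i^{(j)})^2\le C(\sigma^2/D+\sigma^4/D^2)\le C\sigma^2/D,$$

and (6) follows.

### 4.2 The preliminary estimator.

We prove Lemma 2. On each axis, merge consecutive bins into $(\ell+1)\lceil k\rceil$ intervals whose lengths differ by at most a factor of two. Their products are the coarse bins. Each box $H$ is a block of $(\ell+1)^d$ coarse bins.

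The histogram estimates the average of $f$ over each coarse bin. By Rosenthal's inequality, the error has $p$th absolute moment at most $C_p(k^d/n)^{p/2}=C_pk^{-\alpha p}$.

Let $\hat g$ be a member of the compact set $\mathcal F$ whose coarse-bin averages are closest to the histogram in $\ell^p$. Put $u=f-\hat g$. By the triangle inequality, the coarse-bin averages $\bar u$ satisfy

$$\mathbb E\sum|\bar u|^p\le C_pk^{d-\alpha p}.$$

On a box, $u$ is a polynomial of degree $\ell$ plus a remainder whose $j$th derivatives are $O(k^{j-\alpha})$. A polynomial of degree at most $\ell$ in each variable is determined by its averages over the coarse bins of the box. In one dimension, this is because $\ell+1$ vanishing averages force $\ell+1$ zeros. The general case is a tensor product.

After rescaling, the possible shapes of the coarse bins form a compact set, so the inverse maps are uniformly bounded. Thus

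$$\sup_H|\nabla^ju|\le Ck^j\big(\max_H|\bar u|+k^{-\alpha}\big).$$

Taking $p$th powers and summing over the boxes proves the lemma.

### 4.3 Repairing the edge.

We prove Lemma 3. The kernel makes rare jumps that are reversible with respect to $P_g^N$. They are chosen to cancel $b\cdot\nabla w$ to first order whenever $w$ is a polynomial of degree $\ell$.

*The jumps.* Let $\phi$ be a vector of polynomials that, together with the constant $1$, form an orthonormal basis of the polynomials of degree at most $\ell$ on $[0,1]^d$. Put $c_*=1/(2\sup|\phi|)$. For $|t|\le2c_*$, the function $1+t\cdot\phi$ is a density bounded by two, and $\phi$ has mean $t$ under it.

Using a fine regular grid, fix an integer $r$ and $r-1$ disjoint small *marked* boxes with the following property: one point from each marked box, together with one arbitrary point of the cube, always gives an average of $\phi$ of norm at most $c_*$. Rescale $\phi$ and the marked boxes to each dyadic subcube $Q$, and write $\phi_Q$ for the rescaled vector.

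Let $\mathbf x=(x_1,\dots,x_N)$ and suppose that $x_i\in\mathcal E$. Consider the dyadic cubes that contain $x_i$ and have side at least $N^{-1/d}$. Let $Q$ be the smallest of them in which every marked box contains some $x_l$ with $l\ne i$. If there is none, say that $i$ *fails*, and assign it no jump.

Otherwise, let $\varrho_i$ be the side of $Q$. Let $I$ consist of $i$ and the lowest other index in each marked box. Define

$$\tau_i=\frac{C_1\eta}{\varrho_i},\qquad t=\frac1r\Big[\sum_{l\in I}\phi_Q(x_l)-\frac1{\tau_i}\big(b(x_i)\cdot\nabla\big)\phi_Q(x_i)\Big].$$

For large $C_1$ we have $|t|\le2c_*$. The jump $M_i(\mathbf x,d\mathbf y)$ replaces the $r$ points indexed by $I$ with independent draws from the density $(1+t\cdot\phi_Q)/|Q|$ on $Q$. For every polynomial $P$ of degree at most $\ell$,

$$\tau_i\int\sum_{l\in I}\big[P(y_l)-P(x_l)\big]\,M_i(\mathbf x,d\mathbf y)=-b(x_i)\cdot\nabla P(x_i). \tag{18}$$

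*The kernel.* Put $\Pi=\sum_i\tau_iM_i$. Its total mass at $\mathbf x$ is at most $C\eta N^2$, and is zero unless some $x_i$ is in $\mathcal E$. Define the reversed kernel $\Pi^*$ by

$$P_g^N(d\mathbf y)\,\Pi^*(\mathbf y,d\mathbf x)=P_g^N(d\mathbf x)\,\Pi(\mathbf x,d\mathbf y).$$

There are at most $N^r$ choices of $(i,I)$. For each choice, the corresponding part of $\Pi$ changes only the coordinates in $I$, and its density in those coordinates is at most $C\eta N(2N)^r\mathbf 1\{x_i\in\mathcal E\}$. Integrating over the old coordinates in $I$ gives a further factor $C\eta$. Hence $\Pi^*$ exists and has total mass at most $N^C\eta^2$ everywhere.

For large $C_0$, the mass of $\Pi+\Pi^*$ is at most one. Let $K$ jump according to $\Pi+\Pi^*$, and stay in place with the remaining probability. It does not depend on $w$. By reversibility, it sends a law with density $F$ relative to $P_g^N$ to the law with density

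$$F(\mathbf x)+\int\big[F(\mathbf y)-F(\mathbf x)\big](\Pi+\Pi^*)(\mathbf x,d\mathbf y). \tag{19}$$

*The error.* Let $F_0$ and $F_1$ be the densities of $P_{p_0}^N$ and $P_{p_1}^N$ relative to $P_g^N$. Then $F_0\propto e^V$, where $V(\mathbf x)=\sum w(x_i)$. Put $e_i=b(x_i)\cdot\nabla w(x_i)$. Since $|e_i|\le C\eta s$ and $\int p_0\,b\cdot\nabla w=O(\eta^2s)$,

$$F_1/F_0=1+\sum_ie_i+O(N^2\eta^2s).$$

If $\mathbf y$ and $\mathbf x$ differ in at most $r$ coordinates, then $|V(\mathbf y)-V(\mathbf x)|\le Cs$, and so

$$\frac{F_1(\mathbf y)-F_1(\mathbf x)}{F_0(\mathbf x)}=V(\mathbf y)-V(\mathbf x)+O(s^2+N\eta s).$$

Let $n_{\mathcal E}$ be the number of points in $\mathcal E$. Substituting $F=F_1$ in (19), we find

$$\frac{d(P_{p_1}^NK)}{dP_{p_0}^N}-1=\sum_i\Delta_i+O\big(N^C\eta^2s+N^C\eta s^2\,\mathbf 1\{n_{\mathcal E}>0\}\big), \tag{20}$$

where

$$\Delta_i=e_i+\tau_i\int\big[V(\mathbf y)-V(\mathbf x)\big]M_i(\mathbf x,d\mathbf y).$$

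The integral is omitted when $i$ has no jump. Thus $\Delta_i=0$ if $x_i\notin\mathcal E$, and $|\Delta_i|\le C\eta s$ if $i$ fails. In the remaining case, apply (18) to the Taylor polynomial of $w$ at $x_i$. This cancels $e_i$ and leaves

$$|\Delta_i|\le C\tau_i\,a\varrho_i^\alpha\le C\eta a\varrho_i^{\alpha-1}.$$

Now take expectations under $P_{p_0}^N$. The density $p_0$ is bounded above and below by constants. Given $x_i$, the dyadic cube of side $u$ containing it has a marked box with no other point with probability at most $r\exp(-cNu^d)$. Therefore $i$ fails with conditional probability at most $re^{-cN}$. Summing over dyadic $u\ge N^{-1/d}$ also gives

$$\mathbb E\big[\varrho_i^{2\alpha-2};\ i\text{ does not fail}\mid x_i\big]\le CN^{-2(\alpha-1)/d}.$$

Since $\mathbb P(x_i\in\mathcal E)\le C\eta$,

$$\sum_i\mathbb E\Delta_i^2\le CN\eta^3\big(a^2N^{-2(\alpha-1)/d}+s^2e^{-cN}\big).$$

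A cross term $\Delta_i\Delta_l$ vanishes unless both points are in $\mathcal E$. The cross terms therefore contribute at most $CN^2\eta^4(a^2+s^2)$, which is within the stated bound because $\eta\le N^{-C_0}$. Finally, $\mathbb P(n_{\mathcal E}>0)\le CN\eta$, so the remainder in (20) has second moment at most $N^C(\eta^4s^2+\eta^3s^4)$. This proves Lemma 3.

### 4.4 Cases not covered

For $\alpha>3/2$, Theorem 1 does not give the exact order once $m$ is about $\sqrt n$ or larger. The counts are already asymptotically sufficient there, by (13).

For homogeneous channels with $\alpha<2$, the two bounds of Theorem 2 involve a maximum and an $\ell^2$ sum over dyadic scales. They agree when $r_n(2^jk)$ decays geometrically away from its maximum, as it does for erasures and dithered rounding. We have not closed the gap when many scales contribute equally.
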